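\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hC}{\hat{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\arabic{section}}

\begin{document}
\title{Loomis--Whitney Bounds for Coded and Sketched Matrix Multiplication in the Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
OverSketch multiplies an $m\times n$ matrix $A$ by an $n\times l$ matrix $B$, with mean-square error $\epsilon\|A\|_F^2\|B\|_F^2$, on $O(ml/(\epsilon b^3))$ workers that each handle $b\times b$ blocks. We ask whether other codes, sketches, quantizers or local computations can do better. We let a worker apply any function to two separate messages of size $O(b^2)$, linear or finite-valued, about $A$ and about $B$, and return $O(b^2)$ numbers. Routing and straggling are independent of the input. If the results are combined linearly, with cancellation factor $\kappa$ on Gaussian inputs, then $\Omega(ml\min\{n,1/\epsilon\}/(\kappa b^3))$ workers are necessary for $\epsilon\le1/2$. If they are combined by one round of arbitrary reducers with at most $b^2$ outputs each, the same bound with $\kappa=1$ holds for the number of messages, even for Strassen-like algorithms. Exact blocked multiplication meets both bounds with equality, and OverSketch meets them within a constant factor when $b\le1/\epsilon\le n$. We prove analogous bounds for weighted products $ADB$, such as interior-point Hessians, when the workers read finite messages that are arbitrary joint functions of $A$ and $B$ and do not depend on $D$.
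\end{abstract}

\begin{IEEEkeywords}
serverless computing, communication lower bounds, coded computation, sketched matrix multiplication
\end{IEEEkeywords}

\section{Introduction}

A serverless platform rents out many small, stateless workers. The price of a matrix product on such a platform depends mainly on how many workers run and how much they read and write. Gupta, Wang, Courtade and Ramchandran \cite{oversketch} analyzed these costs and proposed OverSketch. It compresses the inner dimension with a slightly oversized sketch, multiplies the sketches in $b\times b$ blocks, and drops the slowest workers. Their analysis shows that square blocks are cheaper than the row--column layout used by many straggler codes. It does not say whether a third design is cheaper than both.

The classical communication lower bounds \cite{hongkung,itt} do not settle this. They use the Loomis--Whitney inequality \cite{lw} to show that a worker holding $O(b^2)$ entries can form only $O(b^3)$ of the products $A_{ik}B_{kj}$. A cloud algorithm can escape this count in three ways.
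\begin{itemize}
\item Its workers receive codes or sketches. One number then mixes many entries, and no product $A_{ik}B_{kj}$ need ever be formed.
\item Its answer is approximate, so it may skip most products and quantize the rest.
\item Its arithmetic is much cheaper than its communication, so a worker may do far more with its data than one block product.
\end{itemize}
Some hypothesis is needed to recover the bound, because Strassen's algorithm \cite{strassen} violates it. We show that either of two conditions on the \emph{last phase} of the algorithm suffices. Neither restricts what the workers compute.

\subsection{Main Contributions}

Throughout, error is measured in mean square, and the routing and the stragglers are independent of the input. A worker reads messages of size $O(b^2)$ about $A$ and about $B$, which may be linear or arbitrary finite-valued functions. It applies any function to them and returns $O(b^2)$ numbers. Encoding is free.

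\begin{enumerate}
\item \textbf{Workers and bandwidth} (Theorem~\ref{thm:main}). Suppose that the results are combined linearly. Let $\kappa$ be the total energy of the summands divided by the energy of their sum, on Gaussian inputs. For $\epsilon\le1/2$, the number of workers is $\Omega(ml\min\{n,1/\epsilon\}/(\kappa b^3))$. Blocked multiplication and OverSketch have $\kappa\le1$. A scheme that saves a large factor over them must therefore amplify relative errors in the workers' results by a comparable factor in mean square.

\item \textbf{Latency} (Theorem~\ref{thm:latency}). Suppose instead that there is one round of reducers, each producing at most $b^2$ entries by an arbitrary function. Then the same bound with $\kappa=1$ holds for the number of messages. There is no stability assumption, so this covers every fast multiplication algorithm run in this architecture.

\item \textbf{Hessians} (Theorem~\ref{thm:weighted}). An interior-point method, the application in \cite{oversketch}, computes many products $ADB$ in which only the diagonal matrix $D$ changes. We allow any joint preprocessing of $A$ and $B$, provided that each worker's share has $O(b^2)$ bits and does not depend on $D$. If $\ln n=O(b^{1/4})$, the two bounds hold with the full inner dimension $n$, even for a small constant $\epsilon$. Here $\kappa$ is measured on Gaussian matrices with random weights.

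\item \textbf{Tightness} (Section~\ref{sec:upper}). The first two bounds are equalities for exact blocked multiplication, and OverSketch attains them within a constant factor when $b\le1/\epsilon\le n$. We give a variant of OverSketch with the same error bound that reads its input only once. We also show that the factor $1/\kappa$ cannot be replaced by $1/\kappa^{c}$ for any $c<1/2$.
\end{enumerate}
We do not determine the exact dependence on $\kappa$, and we give no bound for schemes that violate both conditions. The paper contains no experiments.

\subsection{Related Work}

Communication lower bounds for the classical algorithm are known with tight constants \cite{hongkung,itt,aldaas}, and there are versions for MapReduce \cite{afrati,pietracaprina}. They assume that the elementary products are computed from raw entries. Other bounds apply to a fixed bilinear algorithm or a family of them \cite{bdhs,solomonik}. For unrestricted computation on raw inputs, Abrahamson \cite{abrahamson} proved a time--space tradeoff and Jukna \cite{jukna} a cubic bound for depth-two circuits. Neither allows the inputs to be encoded first.

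Converses in coded computing usually give an unlimited master the results of all workers. In the general form of that problem, the optimal recovery threshold of linear codes is within a factor of two of the tensor rank \cite{yu}, which is unknown. The best upper bound on its exponent is now $9/4$ \cite{openai}. CodedSketch \cite{codedsketch} combines coding with sketching, and the survey \cite{survey} points out that OverSketch makes no use of coding across output blocks. Our results limit what such coding can gain. Ordentlich and Polyanskiy \cite{op} found the rate--distortion function for a Gaussian matrix product when one decoder sees the descriptions of both factors. We use the same test inputs, but many workers each see a small part of them.

A conflict between speed and stability was first shown by Miller \cite{miller} for componentwise errors. The normwise analogue rests on the nuclear norm of the multiplication tensor \cite{derksen,dailim}. For bilinear formulas built from scalar products, a bound of the same type as Theorem~\ref{thm:main} appears in \cite{precision}. This corresponds to $b=1$. To our knowledge the dependence on memory, and the extension to nonlinear encoders and workers, are new.

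Lemma~\ref{lem:lw} is a real-matrix form of the quantum Finner inequality for the triangle network, due to Renou et al.\ \cite{renou}. Its use for communication bounds is what we add. That inequality needs independent encoders. For joint encoders we prove a different one, Lemma~\ref{lem:joint}.

\section{Preliminaries}

Let $A\in\R^{m\times n}$ and $B\in\R^{n\times l}$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm. All maps are measurable.

\begin{definition}
A message about a matrix has \emph{size} $M_1+2\ln S$ if it consists of $M_1$ linear functionals of the matrix and the value of an arbitrary function that takes at most $S$ values.
\end{definition}

Thus a linear measurement of unlimited precision counts as $1$, and an arbitrary bit counts as $2\ln2$. Nonlinear messages have to be finite, since a single real number could otherwise hold the whole matrix. Sizes add when messages are concatenated.

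A \emph{scheme} draws a random variable $R$ that is independent of the input. It contains all random choices and the straggler pattern. Given $R$, there is a finite list of workers whose results are used. Worker $w$ reads a message of size $M_w^A$ about $A$ and a message of size $M_w^B$ about $B$. From them it computes an arbitrary vector $y_w\in\R^{M_w^C}$. Its \emph{bandwidth} is $M_w^A+M_w^B+M_w^C$. All of these maps and sizes may depend on $R$. We consider two ways to form the output $\hC$.

\begin{itemize}
\item In a \emph{linear reduction}, $\hC=\sum_wY_w$ with $Y_w=L_wy_w$, where $L_w$ is a linear map determined by $R$. It may take any number of rounds, and it is not charged. It includes linear erasure decoding adapted to the stragglers.
\item In a \emph{one-round reduction}, the entries of $\hC$ are partitioned among reducers. Each reducer reads from some workers and applies an arbitrary function. The partition and the reading pattern are determined by $R$. Reading an encoded input directly counts as reading from a worker that forwards it.
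\end{itemize}

A scheme is \emph{$\epsilon$-accurate} if, for every input,
\[
\E\|\hC-AB\|^2\le\epsilon\|A\|^2\|B\|^2.
\]
The probabilistic guarantee of \cite{oversketch} is derived from a bound of this form by Markov's inequality. A scheme is \emph{unbiased} if $\E\hC=AB$ for every input.

For $1\le d\le n$, the \emph{$d$-Gaussian input} has independent standard normal entries in the first $d$ columns of $A$ and the first $d$ rows of $B$, and zeros elsewhere.

\begin{definition}\label{def:kappa}
The \emph{cancellation factor} $\kappa_d$ of a linear reduction is the least number such that
\[
\E\sum_w\|Y_w\|^2\le\kappa_d\,\E\|\hC\|^2
\]
on the $d$-Gaussian input. The scheme is \emph{$\kappa$-stable} if $\kappa_d\le\kappa$ for all $d\le n$.
\end{definition}

This is the squared condition number of the final sum, taken in mean square. If each $y_w$ is multiplied by $1+\delta_w$, where the $\delta_w$ are independent with mean zero and variance $u^2$, then the output moves by $u^2\kappa_d\E\|\hC\|^2$ in mean square. Losing each result with probability $p$ and rescaling the rest, without decoding again, is the case $u^2=p/(1-p)$.

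Blocked multiplication is $1$-stable, because its summands are uncorrelated on Gaussian inputs. So is any average of independent unbiased estimates of the blocks of $AB$, and in particular OverSketch.

Finally, define the \emph{effective inner dimension}
\[
n_\epsilon=\max_{1\le d\le n}d(1-\epsilon d).
\]
We have $n_0=n$. For $0<\epsilon\le1/2$, the choice $d=\min\{n,\lfloor1/(2\epsilon)\rfloor\}$ gives $n_\epsilon\ge\frac12\min\{n,1/(4\epsilon)\}$.

\section{Cost Analysis: Arbitrary Encodings and Workers}

The cost model of \cite{oversketch} charges for each message, each word moved and each arithmetic operation. We give arithmetic away and bound the other two terms.

\textbf{Key idea}: We count energy in place of multiplications. A worker's best estimate of $AB$ is $\hat A\hat B$, where $\hat A$ and $\hat B$ are the conditional means given its messages. The second moments of $\hat A$, of $\hat B$ and of the worker's output subspace take the role of the three projections in the Loomis--Whitney inequality. They allow one worker to capture only $b^3$ of the energy $mdl$ of a $d$-Gaussian product. The workers together can capture more than the sum of their shares only through cancellation.

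\begin{theorem}\label{thm:main}
Consider an $\epsilon$-accurate scheme with a linear reduction, and let $\Lambda=\E\sum_w\sqrt{M_w^AM_w^BM_w^C}$. For every $d\le n$ with $\kappa_d<\infty$,
\begin{equation}\label{eq:main}
\kappa_d\Lambda\ge ml\,d(1-\epsilon d).
\end{equation}
If the scheme is unbiased and $\kappa_n<\infty$, then also
\begin{equation}\label{eq:unbiased}
\kappa_n\Lambda\ge\frac{ml}{\epsilon+1/n}.
\end{equation}
In particular, suppose that the scheme is $\kappa$-stable and every worker has bandwidth at most $3b^2$. Then the expected number of workers is at least $ml\,n_\epsilon/(\kappa b^3)$, and their expected total bandwidth is at least $3ml\,n_\epsilon/(\kappa b)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next bound has no hypothesis on stability, on linearity of the reducers, or on the length of the workers' results.

\begin{theorem}\label{thm:latency}
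Consider an $\epsilon$-accurate scheme with a one-round reduction. Suppose that $M_w^A+M_w^B\le2b^2$ for every worker and that every reducer produces at most $b^2$ entries. Then the expected number of worker--reducer pairs that communicate is at least $ml\,n_\epsilon/b^3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:latency}.
\end{proof}

Table~\ref{tab} compares these bounds with exact blocked multiplication, for which $\epsilon=0$ and $\kappa=1$. All three hold with equality when $b$ divides the dimensions.

\begin{table}[t]
\caption{Costs under the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:latency}.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Cost & Reduction & Lower bound & Blocked\\
\midrule
Workers & linear, $\kappa$-stable & $ml\,n_\epsilon/(\kappa b^3)$ & $mnl/b^3$\\
Bandwidth & linear, $\kappa$-stable & $3ml\,n_\epsilon/(\kappa b)$ & $3mnl/b$\\
Messages & one round & $ml\,n_\epsilon/b^3$ & $mnl/b^3$\\
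\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Stragglers]
Theorem~\ref{thm:main} counts only the workers whose results are used. If each launched worker is lost with probability $p$, the lower bound on the number launched is larger by a factor $1/(1-p)$.
\end{remark}

\begin{remark}[Local codes]
Suppose that workers with $M_w^A+M_w^B\le2b^2$ form groups of $f$. Let each group be decoded in any way, however ill-conditioned, into a subspace of dimension at most $fb^2$ determined by $R$. Let the sum over groups be $\kappa$-stable. Treating each group as one worker shows that at least $ml\,n_\epsilon/(\kappa\sqrt f\,b^3)$ workers are needed. Coding within groups therefore saves at most a factor $\sqrt f$.
\end{remark}

\begin{remark}[Importance sampling]
If all messages are finite-valued, the proofs also work with independent signs in place of Gaussian entries, with $\kappa$ measured on those inputs. The magnitudes of the entries are then deterministic. So the bounds extend to schemes whose sampling probabilities and weights depend on row and column norms.
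\end{remark}

We now turn to weighted products $ADB$, where $D$ is a nonnegative diagonal matrix that changes from one iteration to the next. Since $A$ and $B$ are fixed, it pays to preprocess them jointly, for example by storing sums of products of their entries.

In a \emph{fixed-placement scheme}, worker $w$ reads one arbitrary function of the pair $(A,B)$ that takes at most $e^h$ values. It also reads all of $D$, free of charge. The stored functions and the reduction pattern, including the maps $L_w$, depend only on $R$. Such a scheme is $\epsilon$-accurate if, for every input,
\[
\E\|\hC-ADB\|^2\le\epsilon\|AD^{1/2}\|^2\|D^{1/2}B\|^2.
\]

\begin{theorem}\label{thm:weighted}
Consider an $\epsilon$-accurate fixed-placement scheme. Let $0<\rho\le1/2$ satisfy $\epsilon(1+\rho n)\le1/16$, and put
\[
\Phi=\frac{mnl}{2100\,(h+2)\bigl(b+(2+\ln n)\,b^{3/4}\bigr)}.
\]
\begin{enumerate}
\item Suppose that the reduction is linear and each worker returns at most $b^2$ numbers. Let $\kappa<\infty$ be the cancellation factor when $A,B$ are $n$-Gaussian and the diagonal entries of $D$ are independent Bernoulli$(\rho)$ variables. Then the expected number of workers is at least $\Phi/\kappa$.
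\item Suppose that the reduction has one round and each reducer produces at most $b^2$ entries. Then the expected number of communicating pairs is at least $\Phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weighted}.
\end{proof}

If $h=O(b^2)$ and $\ln n=O(b^{1/4})$, then $\Phi=\Omega(mnl/b^3)$. Up to the number of bits in a word, this is the cost of blocked multiplication with no preprocessing at all. For $n\ge2$ we may take $\rho=1/n$, so the bound holds already at $\epsilon=1/32$. Thus, under either hypothesis, a sketch computed once cannot bring the cost down to that of OverSketch. OverSketch avoids the bound because it sketches again for each $D$.

For $m=l$, the product $ADB$ is an off-diagonal block of the Hessian $F^TDF$ with $F=(A^T,B)$. The proof uses accuracy only on average over its test inputs, where
\[
\E\|D^{1/2}F\|^4\le8\rho n\,m^2(1+\rho n).
\]
Hence the theorem also applies to Hessian schemes with mean-square error $\epsilon\|D^{1/2}F\|^4$. The condition becomes $\epsilon(1+\rho n)\le1/128$, and $\kappa$ is measured on that block.

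\section{Attaining the Bounds}\label{sec:upper}

With $N$ results kept per output block, OverSketch is unbiased and $2/(Nb)$-accurate \cite{oversketch}. It uses $mlN/b^2$ of its workers. This matches Theorems~\ref{thm:main} and~\ref{thm:latency} within a constant factor when $b\le1/\epsilon\le n$. For $\Lambda$ it gives $2ml/\epsilon$, so the gap to \eqref{eq:unbiased} tends to $2$ as $\epsilon n\to\infty$.

These counts omit the sketching phase. To tolerate $e$ stragglers per block, OverSketch reads its input $N+e$ times, which can cost more than the multiplication. We show that one pass is enough, so the free encoding in our lower bounds hides no further cost.

\subsection{One-Pass Oversketching: The Algorithm}

Assume that $b$ divides $m$, $n$ and $l$. Let $A_K$ be the $K$-th group of $b$ columns of $A$, and let $B_K$ be the corresponding rows of $B$. Let $G$ be the least power of two with $G\ge N+e$, and let $H$ be the $G\times G$ Walsh--Hadamard matrix with entries $\pm1$. Algorithm~\ref{alg} follows a hashing step \cite{cw} by a Hadamard transform \cite{ac}, applying both to whole blocks.

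\begin{algorithm}[t]
\small
\KwIn{$A$, $B$, block size $b$, integers $N\ge1$ and $e\ge0$}
\KwResult{$\hC\approx AB$}
For each $K$, independently draw a uniform $g(K)\in\{1,\dots,G\}$ and a uniform $b\times b$ signed permutation matrix $\Pi_K$\\
\textbf{Hashing}: form $F_g=\sum_{g(K)=g}A_K\Pi_K$ and $F_g'=\sum_{g(K)=g}\Pi_K^TB_K$\\
\textbf{Mixing}: form $\tilde A_j=\sum_gH_{jg}F_g$ and $\tilde B_j=\sum_gH_{jg}F_g'$ by the fast Hadamard transform\\
\textbf{Computation}: for each output block and each $j\le N+e$, one worker computes that block of $\tilde A_j\tilde B_j$\\
\textbf{Reduction}: for each output block, average the first $N$ results to arrive
\caption{One-pass oversketching}\label{alg}
\end{algorithm}

\subsection{One-Pass Oversketching: Guarantees}

\begin{theorem}\label{thm:alg}
Suppose that each output block has at most $e$ stragglers, and that the sets of results kept are independent of the input and of the algorithm's random choices. Then Algorithm~\ref{alg} is unbiased, $2/(Nb)$-accurate and $1$-stable.

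Suppose further that $b\le1/\epsilon$, $N=\lceil2/(\epsilon b)\rceil$, $e\le N$ and $\min\{m,l\}\ge b\log_2G$. Then all phases together transfer
\[
O\Bigl(\frac{(m+l)n}{b^2}+\frac{ml}{\epsilon b^3}\Bigr)
\]
blocks of size $b\times b$, using workers with $O(b^2)$ memory.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

The first term is one pass over the input. For $1/\epsilon\le n$, the second is the lower bound. Unlike OverSketch, Algorithm~\ref{alg} does not tolerate stragglers during sketching.

\subsection{The Role of Cancellation}

Strassen's algorithm, applied to $t\times t$ arrays of blocks and decoded over several rounds, uses $O(t^{2.81})$ workers and messages. So the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:latency} cannot both be dropped. A construction of Cohn, Kleinberg, Szegedy and Umans \cite{cksu} shows more precisely how much cancellation can buy.

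\begin{proposition}\label{prop:cksu}
For every $L=2^j$ with $j\ge1$ there is a $t$ with the following property. For every $b$, there is an exact scheme for $m=n=l=tb$ with a linear reduction, $\kappa_n\le L^2$, and at most $2t^3/L$ workers, each computing one $b\times b$ product.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cksu}.
\end{proof}

For these parameters, the least number of workers with $\kappa_n\le\kappa=L^2$ lies between $t^3/\kappa$ and $2t^3/\sqrt\kappa$.

\section{Conclusion}

The Loomis--Whitney bound is usually stated for algorithms that form the elementary products of raw entries. We have shown that it survives separate encoding of the two factors, approximation and unlimited local computation. It is enough that the final linear sum has bounded cancellation or, for the latency cost, that the reduction is one round of memory-limited reducers. In these classes OverSketch is optimal up to a constant factor when $b\le1/\epsilon\le n$, and one pass over the input suffices to prepare its sketches. It would be useful to extend the bounds to workers that choose what to read according to the data they have already seen.

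\appendix

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the following standard consequence of Jensen's inequality. If an event $\mathcal E$ has probability $\pi>0$, then
\begin{equation}\label{eq:jensen}
\E[X\mid\mathcal E]\le\ln(1/\pi)+\ln\E e^X.
\end{equation}

\begin{lemma}\label{lem:msg}
Let $g$ be a standard Gaussian vector, and let $\hat g$ be its conditional mean given a message of size $M$. Then $\Sigma=\E\hat g\hat g^T$ satisfies $\Sigma\preceq I$ and $\tr\Sigma\le M$.
\end{lemma}
\begin{proof}
For each vector $v$, we have $\E\ip v{\hat g}^2\le\E\ip vg^2=\|v\|^2$. So $\Sigma\preceq I$.

Write $g=g_1+g_2$, where $g_1$ is the projection on the span of the $M_1$ linear functionals. Then $\E\|g_1\|^2\le M_1$, and $g_2$ is independent of $g_1$. Fix $g_1$. The rest of the message is now a function of $g_2$ with at most $S$ values. Take a value of probability $\pi$, and let $\mu$ be the conditional mean of $g_2$ given that value. Applying \eqref{eq:jensen} to $X=\ip\mu{g_2}$ gives
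\[
\|\mu\|^2\le\ln(1/\pi)+\|\mu\|^2/2.
\]
The average of $\ln(1/\pi)$ is at most $\ln S$. Hence $\E\|\hat g\|^2\le M_1+2\ln S$.
\end{proof}

For a random matrix $X$, let $\Sigma_X=\E\operatorname{vec}(X)\operatorname{vec}(X)^T$.

\begin{lemma}[cf.\ \cite{renou}]\label{lem:lw}
Let $X\in\R^{m\times d}$ and $Y\in\R^{d\times l}$ be independent, with $\Sigma_X\preceq I$ and $\Sigma_Y\preceq I$. Let $P$ be an orthogonal projection of rank $r$ on $\R^{m\times l}$. Then
\[
\E\|P(XY)\|^2\le\sqrt{r\,\tr\Sigma_X\,\tr\Sigma_Y}.
\]
\end{lemma}
\begin{proof}
Let $Z$ be an independent centered Gaussian matrix with $\Sigma_Z=P$. Using Kronecker products,
\begin{align*}
\E\|P(XY)\|^2&=\E\ip{XY}Z^2\\
&=\ip{\E[X\otimes X]\,\E[Y\otimes Y]}{\E[Z\otimes Z]}\\
&\le\|\E[X\otimes X]\|\,\|\E[Y\otimes Y]\|\,\|\E[Z\otimes Z]\|.
\end{align*}
The matrix $\E[X\otimes X]$ has the same entries as $\Sigma_X$, in a different arrangement. Its squared norm is therefore $\tr\Sigma_X^2\le\tr\Sigma_X$. The same holds for $Y$ and $Z$.
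\end{proof}

We now prove the theorem. Take the $d$-Gaussian input, discard the zero rows and columns, and put $V=mdl$. Then $\E\|AB\|^2=V$ and $\E\|A\|^2\|B\|^2=dV$. Accuracy gives
\begin{equation}\label{eq:mse}
\E\|\hC-AB\|^2\le\epsilon dV.
\end{equation}

Condition on $R$ and fix a worker $w$. Let $\hat A$ and $\hat B$ be the conditional means of $A$ and $B$ given its two messages. They are independent, and the conditional mean of $AB$ given both messages is $\hat A\hat B$. Let $P$ project on the range of $L_w$, which has dimension at most $M_w^C$. Since $Y_w$ is a function of the messages and $PY_w=Y_w$, Lemmas~\ref{lem:msg} and~\ref{lem:lw} give
\[
\E\ip{Y_w}{AB}=\E\ip{Y_w}{P(\hat A\hat B)}\le\sqrt{\Lambda_w\,\E\|Y_w\|^2},
\]
where $\Lambda_w=\sqrt{M_w^AM_w^BM_w^C}$.

Sum over $w$, average over $R$, and apply the Cauchy--Schwarz inequality. With $s=\E\|\hC\|^2$, we obtain
\begin{equation}\label{eq:corr}
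\E\ip{\hC}{AB}\le\sqrt{\kappa_d\Lambda s}.
\end{equation}
Therefore
\[
\E\|\hC-AB\|^2\ge V-2\sqrt{\kappa_d\Lambda s}+s\ge V-\kappa_d\Lambda.
\]
Together with \eqref{eq:mse}, this proves \eqref{eq:main}.

If the scheme is unbiased, take $d=n$. The left side of \eqref{eq:corr} then equals $V$, and $s\le(1+\epsilon n)V$. This proves \eqref{eq:unbiased}.

Finally, let worker $w$ have bandwidth $K_w\le3b^2$. The inequality of arithmetic and geometric means gives
\[
\Lambda_w\le(K_w/3)^{3/2}\le\min\{b^3,\ bK_w/3\}.
\]
Maximizing \eqref{eq:main} over $d$ yields the last two claims.\qed

\subsection{Proof of Theorem \ref{thm:latency}}\label{app:latency}

Merge each reducer with copies of the $q$ workers that it reads from. The result is one worker whose two messages have total size at most $2qb^2$ and which returns at most $b^2$ numbers. Its value of $\Lambda_w$ is at most $qb^3$.

The merged workers write to disjoint entries of $\hC$. Placing their outputs is thus a linear reduction with $\sum_w\|Y_w\|^2=\|\hC\|^2$, so $\kappa_d\le1$ for all $d$. If $Q$ is the number of communicating pairs, \eqref{eq:main} gives $b^3\,\E Q\ge ml\,n_\epsilon$.\qed

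\subsection{Proof of Theorem \ref{thm:weighted}}\label{app:weighted}

The following lemma replaces Lemma~\ref{lem:lw} when one message depends on both factors.

\begin{lemma}\label{lem:joint}
Let $\alpha_k\in\R^m$ and $\beta_k\in\R^l$, for $k\le n$, be independent standard Gaussian vectors. Let $f$ be a function of all of them with at most $e^h$ values. Let $P$ be an orthogonal projection of rank at most $M$ on $\R^{m\times l}$, where $M\ge1$, and put $q=2+\ln n$. Then
\[
\sum_k\E\bigl\|P\,\E[\alpha_k\beta_k^T\mid f]\bigr\|^2\le84(h+2)\bigl(\sqrt M+qM^{3/8}\bigr).
\]
\end{lemma}
\begin{proof}
Let $(Z_t)$ be an orthonormal basis of the range of $P$. The positive semidefinite matrices $\sum_tZ_tZ_t^T$ and $\sum_tZ_t^TZ_t$ have trace at most $M$. Let $P_1$ and $P_2$ project on their respective eigenspaces with eigenvalues above $\sqrt M$. Both have rank at most $\sqrt M$. Write $\bar P_i=I-P_i$ and split
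\begin{equation}\label{eq:split}
\alpha_k\beta_k^T=P_1\alpha_k\beta_k^T+\bar P_1\alpha_k\beta_k^TP_2+\bar P_1\alpha_k\beta_k^T\bar P_2.
\end{equation}
We bound the sum in the lemma for each term separately.

\emph{The first two terms.} Let $\alpha$ denote the collection of all $\alpha_k$, and let $\hat\beta_k=\E[\beta_k\mid f,\alpha]$. For fixed $\alpha$, Lemma~\ref{lem:msg} gives $\E[\sum_k\|\hat\beta_k\|^2\mid\alpha]\le2h$. By Jensen's inequality,
\begin{align*}
\sum_k\E\bigl\|\E[P_1\alpha_k\beta_k^T\mid f]\bigr\|^2&\le\sum_k\E\bigl[\|P_1\alpha_k\|^2\|\hat\beta_k\|^2\bigr]\\
&\le2h\,\E\max_k\|P_1\alpha_k\|^2.
\end{align*}
Since $\E\exp(\|P_1\alpha_k\|^2/4)\le2^{\sqrt M/2}$, the expected maximum is at most $4\ln n+2\sqrt M$. Applying $P$ or $\bar P_1$ does not increase norms, and the roles of $\alpha$ and $\beta$ are symmetric. So each of the first two terms contributes at most
\begin{equation}\label{eq:heavy}
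2h\bigl(4\ln n+2\sqrt M\bigr).
\end{equation}

\emph{The third term.} Put $Z_t'=\bar P_1Z_t\bar P_2$. Let $x_k$ be the vector with coordinates $\alpha_k^TZ_t'\beta_k$, and let $\mu_k=\E[x_k\mid f]$. We must bound $\E S$, where $S=\sum_k\|\mu_k\|^2$.

For a vector $u$ with $\|u\|\le1/2$, the singular values $\sigma_i$ of $\sum_tu_tZ_t'$ satisfy $\sum_i\sigma_i^2\le\|u\|^2$. Hence
\[
\ln\E e^{\ip u{x_k}}=-\tfrac12\sum_i\ln(1-\sigma_i^2)\le\|u\|^2.
\]
Fix a value of $f$ with probability $\pi$, and let $\nu=\max\{1,\max_k\|\mu_k\|\}$. Apply \eqref{eq:jensen} to $X=\sum_k\ip{\mu_k}{x_k}/(2\nu)$, treating the $\mu_k$ as constants. The $x_k$ are independent, so
\[
\frac S{2\nu}\le\ln\frac1\pi+\frac S{4\nu^2}.
\]
As $\nu\ge1$, this gives $S\le4\nu\ln(1/\pi)$.

Now let $f$ vary. It has at most $e^h$ values, so $\Pr[\ln(1/\pi)>h+v]\le e^{-v}$ for $v\ge0$. The $L^2$ norm of $\ln(1/\pi)$ is therefore at most $h+2$. Also $\E\nu^2\le1+\E\max_k\|x_k\|^2$ by Jensen's inequality. Thus
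\begin{equation}\label{eq:light}
\E S\le4(h+2)\bigl(1+\E\max_k\|x_k\|^2\bigr)^{1/2}.
\end{equation}

It remains to show that $\xi=\|x_1\|^2$ is concentrated. Its mean is at most $M$. The matrices $U_1=\sum_tZ_t'Z_t'^T$ and $U_2=\sum_tZ_t'^TZ_t'$ have trace at most $M$ and spectral norm at most $\sqrt M$. So $\|U_i\|^2\le M^{3/2}$. The Gram matrix of the $Z_t'$ lies between $0$ and $I$, so its squared norm is at most $M$.

Given $\beta_1$, the variable $\xi$ is a quadratic form in $\alpha_1$, with
\begin{align*}
\E[\xi\mid\beta_1]&=\beta_1^TU_2\beta_1,\\
\Var(\xi\mid\beta_1)&=2\sum_{s,t}(\beta_1^TZ_s'^TZ_t'\beta_1)^2.
\end{align*}
For any square matrix $K$, we have $\E(\beta_1^TK\beta_1)^2\le(\tr K)^2+2\|K\|^2$. Moreover $\sum_{s,t}\|Z_s'^TZ_t'\|^2=\|U_1\|^2$. Consequently
\[
\Var\xi\le2\bigl(M+2\|U_1\|^2\bigr)+2\|U_2\|^2\le8M^{3/2}.
\]
A polynomial of degree at most $4$ in Gaussian variables has $L^q$ norm at most $(q-1)^2$ times its $L^2$ norm, for $q\ge2$ \cite[Ch.~5]{janson}. Applying this to $\xi-\E\xi$, and using $n^{1/q}\le e$, gives
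\[
\E\max_k\|x_k\|^2\le M+n^{1/q}q^2\sqrt8\,M^{3/4}\le M+8q^2M^{3/4}.
\]
By \eqref{eq:light}, $\E S\le4(h+2)(2\sqrt M+3qM^{3/8})$.

The squared norm of a sum of three vectors is at most three times the sum of their squared norms. Combining \eqref{eq:split}, \eqref{eq:heavy} and the bound on $\E S$, the total is at most $3(h+2)(16\sqrt M+28qM^{3/8})$.
\end{proof}

We now prove the theorem. Let $\alpha_k$ be the columns of $A$ and $\beta_k^T$ the rows of $B$, all standard Gaussian. Let the weights $D_k$ be independent Bernoulli$(\rho)$ variables. Put $C=ADB$, $V=\rho\,mnl$, and
\[
C_0=\sum_k(D_k-\rho)\alpha_k\beta_k^T.
\]
Then $\E\|C\|^2=V$ and $\E\ip C{C_0}=\E\|C_0\|^2=(1-\rho)V$. Accuracy gives
\[
\E\|\hC-C\|^2\le\epsilon\,ml\,\E\Bigl(\sum_kD_k\Bigr)^2\le\epsilon(1+\rho n)V\le\frac V{16}.
\]
It follows that
\begin{equation}\label{eq:wcorr}
\E\ip{\hC}{C_0}\ge V/4,\qquad\E\|\hC\|^2\le25V/16.
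\end{equation}

Let $\Lambda'$ be the bound of Lemma~\ref{lem:joint} with $M=b^2$. Condition on $R$. Fix a worker with stored message $f$, and let $P$ project on the range of its map $L_w$. Neither $f$ nor $P$ depends on $D$, and the variables $D_k-\rho$ are independent and centered. Hence
\begin{align*}
\E\bigl\|P\,\E[C_0\mid f,D]\bigr\|^2&=\rho(1-\rho)\sum_k\E\bigl\|P\,\E[\alpha_k\beta_k^T\mid f]\bigr\|^2\\
&\le\rho\Lambda'.
\end{align*}
If $W$ is the number of workers, the argument for \eqref{eq:corr} now gives
\[
\bigl(\E\ip{\hC}{C_0}\bigr)^2\le\kappa\,\rho\Lambda'\,\E W\,\E\|\hC\|^2.
\]
By \eqref{eq:wcorr}, $\E W\ge mnl/(25\kappa\Lambda')=\Phi/\kappa$. This proves the first part.

For the second part, merge each reducer with its workers as in Appendix~\ref{app:latency}, so that $\kappa\le1$. A reducer that reads from $r\ge1$ workers sees a message with at most $e^{rh}$ values. Lemma~\ref{lem:joint} bounds its share by $r\Lambda'$, because $rh+2\le r(h+2)$. A reducer that reads nothing has share zero. The same calculation therefore applies with the number of communicating pairs in place of $W$.\qed

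\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

Fix one output block. Restrict $A$ to its rows and $B$ to its columns, and condition on the set of results kept. Expanding the product gives $\tilde A_j\tilde B_j=AB+E_j$, where
\begin{align*}
E_j&=\sum_{K<K'}H_{j,g(K)}H_{j,g(K')}X_{KK'},\\
X_{KK'}&=A_K\Pi_K\Pi_{K'}^TB_{K'}+A_{K'}\Pi_{K'}\Pi_K^TB_K.
\end{align*}
Replacing one $\Pi_K$ by $-\Pi_K$ preserves the distribution. So the $X_{KK'}$ are centered and pairwise uncorrelated.

For a uniform signed permutation $\Pi$, we have $\E\|A_K\Pi B_{K'}\|^2=\|A_K\|^2\|B_{K'}\|^2/b$. Hence
\[
v:=\sum_{K<K'}\E\|X_{KK'}\|^2\le\frac2b\|A\|^2\|B\|^2.
\]
The values $g(K)$ are independent and uniform, and the rows of $H$ are orthogonal. Thus
\[
\E\ip{E_j}{E_{j'}}=\Bigl(\frac1G\sum_gH_{jg}H_{j'g}\Bigr)^2v=\delta_{jj'}v.
\]
The average of $N$ results is therefore unbiased, with mean-square error $v/N$. Summing over the output blocks gives the accuracy bound.

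Two distinct results for one block have expected inner product $\|AB\|^2\ge0$, and different blocks have disjoint supports. So $\E\sum_w\|Y_w\|^2\le\E\|\hC\|^2$ on every input.

For the cost, hashing streams each input block once into an accumulator. It reads $(m+l)n/b^2$ blocks and writes $(m+l)G/b$. Mixing by butterflies transfers $O((m+l)G\log_2G/b)$ blocks. Computation and reduction transfer $O(mlG/b^2)$ blocks, which dominates mixing when $\min\{m,l\}\ge b\log_2G$. Finally, $G=O(1/(\epsilon b))$.\qed

\subsection{Proof of Proposition \ref{prop:cksu}}\label{app:cksu}

We recall the construction of \cite{cksu}, in characteristic two, and compute its cancellation factor. Let $\Gamma$ be an elementary abelian $2$-group of order $q\ge6j$. Let $\Gamma_i\subset\Gamma^3$ consist of the elements that are nonzero exactly in coordinate $i$.

Consider two block products. Their row, inner and column indices $(x,y,z)$ range over $\Gamma_1\times\Gamma_2\times\Gamma_3$ and $\Gamma_2\times\Gamma_3\times\Gamma_1$, respectively. Label the blocks of $A$, $B$ and $C$ by $x+y$, $y+z$ and $z+x$. If three labels come from the same product, they sum to zero exactly when their indices match. If they do not all come from the same product, some coordinate is nonzero in exactly one of them, so their sum is nonzero.

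The $j$-fold direct product therefore handles $L=2^j$ products of $u\times u$ arrays of blocks, where $u=(q-1)^j$, in a group of order $r=q^{3j}$. Use one worker for each character $\chi$ of this group; characters take the values $\pm1$. The worker multiplies the sum of the $Lu^2$ blocks of $A$, signed by $\chi$ of their labels, by the corresponding signed sum for $B$. Its result is added to each of the $Lu^2$ output blocks with weight $\chi(\text{label})/r$. Orthogonality of characters makes the output exact.

On independent Gaussian blocks, these $r$ summands have total energy
\[
r\cdot\frac{(Lu^2)^3b^3}{r^2}\le L^2\cdot Lu^3b^3,
\]
because $u^3\le r$. The $L$ products themselves have energy $Lu^3b^3$.

Take $t=Lu$, and index the $L^3$ products of $u\times u$ subarrays by $\mathbb Z_L^3$. Partition them into the $L^2$ cosets of the subgroup generated by $(1,1,1)$. Within a coset, the $L$ products use disjoint parts of $A$, of $B$ and of $C$. Applying the construction to each coset gives $\kappa_n\le L^2$. The number of workers is
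\[
L^2r=\frac{t^3}L\Bigl(\frac q{q-1}\Bigr)^{3j}\le\frac{2t^3}L,
\]
as claimed.\qed

\end{document}
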